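# A Short Proof of the Error Bound for Fast Cross-Validation of Kernel-Based Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—Retraining in $t$-fold cross-validation (CV) can be replaced by evaluating a Taylor polynomial built from Bouligand influence functions (BIFs). Liu et al. bounded the resulting error when the BIFs are uniformly bounded, taking for granted that the Taylor series sums to the retrained model. From the same premises, we obtain their bound, with a smaller constant, by one application of Lagrange's formula. We prove the premise about the series for every convex analytic loss, and show by a three-point example that it cannot be dropped in general. For the square loss there is a more direct explanation: one linear equation gives all the BIFs and shows that, under the boundedness hypothesis, the error is zero.

**Index Terms**—Cross-validation, Bouligand influence function, Taylor remainder, kernel methods

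## 1 Introduction

In $t$-fold cross-validation (CV), a learner is fitted $t$ times and each fit is scored on the fold it did not see. For kernel-based algorithms such as kernel ridge regression (KRR), the least squares SVM (LSSVM), the SVM and support vector regression (SVR), these fits are expensive.

Liu et al. [1] replace each fit by a Taylor polynomial of order $r$, formed from Bouligand influence functions (BIFs) at the full sample. Their main theorem [1, Theorem 1] concerns the resulting criterion $\mathrm{BIF}_t^r$. If all BIFs are bounded by $Q$ and the validation loss is $C$-Lipschitz, it asserts that

$$\left|t\text{-CV}-\mathrm{BIF}_t^r\right|\le \frac{CQ}{(r+1)!\,(t-1)^r(t-2)}. \tag{1}$$

Their argument starts from the identity [1, Eq. (4)], stated without proof, that the retrained model equals its Taylor series. It then majorizes the tail by a geometric series, reindexes it and sums it.

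We instead regard the sum of the series as a function in its own right. Lagrange's formula for this function gives (1) at once. Substituting the same function into the optimality equation proves the missing identity for analytic losses. For the square loss, a single linear equation replaces the tail estimate, the repeated differentiation and the induction of [1, Appendices A–C].

Two qualifications are needed. First, if the theorem is read without the series identity as a premise, it is false (Example 1). We prove it in full with that premise, and without it for convex analytic losses. Second, once the identity is granted, the original proof is already elementary, so the saving in that step alone is modest.

### 1.1 Related Work

#### 1.1.1 Approximate CV by Taylor Expansion

Debruyne et al. [2] approximated leave-one-out CV through a recursion for higher order influence functions. Liu et al. [1], [3], [4] treated general folds. Giordano et al. [5] bound the error of such expansions by the next derivative at intermediate weights. We use the same classical device, but apply it to the sum of the series, so that derivative bounds at the full sample suffice. Wilson et al. [6] give guarantees under curvature and smoothness assumptions, and exhibit failures for non-smooth penalties. We know of no argument for (1) itself other than that of [1].

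#### 1.1.2 Influence Functions and Solution Paths

The BIF is due to Christmann and Van Messem [7]. Koh et al. [8] relate the influence of a group to the Newton step through a resolvent, and note that this step is exact for quadratic losses. Equation (5) below is the same idea for mixtures of distributions in a Hilbert space. The division into cells in Appendix C is standard in work on solution paths [9], [10].

### 1.2 Contributions

1) We give a short proof of (1) with a smaller constant, and establish the series identity for convex analytic losses (Theorem 1).
2) We derive the BIFs of all orders for quadratic losses from one linear equation (Theorem 2).
3) For every algorithm considered in [1], we show that uniformly bounded BIFs vanish from the second order on (Theorem 3).

No result of [1] is used in the proofs.

### 1.3 Outlines

Section 2 fixes notation. Section 3 states the main theorem and examines its hypotheses. Sections 4 and 5 treat quadratic and piecewise quadratic losses, and Section 6 concludes. The appendices contain the proofs of the theorems.

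## 2 Preliminaries and Notations

Let $\mathcal S=\{z_j=(\mathbf x_j,y_j)\}_{j=1}^n$ be split into $t\ge2$ folds $\mathcal S_1,\dots,\mathcal S_t$ of equal size. The empirical distribution of a subsample $\mathcal T$ is written $\mathbb P_{\mathcal T}$. Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi(\mathbf x)=\kappa(\mathbf x,\cdot)$. For a real-valued loss $\ell$ and $\lambda>0$, put

$$f_{\kappa,\mathbb P}=\arg\min_{f\in\mathcal H}\ \mathbb E_{\mathbb P}[\ell(y,f(\mathbf x))]+\lambda\|f\|_\kappa^2 .$$

We assume that the minimizer exists and is unique, which is automatic for a convex loss and a finitely supported $\mathbb P$. Convexity, smoothness, derivatives and Lipschitz constants of losses always refer to the second argument. For a validation loss $V$,

$$t\text{-CV}=\frac1n\sum_{i=1}^t\sum_{z_j\in\mathcal S_i}V\big(y_j,f_{\kappa,\mathbb P_{\mathcal S\setminus\mathcal S_i}}(\mathbf x_j)\big).$$

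Let $\mathcal H_{\mathcal S}$ be the span of $\Phi(\mathbf x_1),\dots,\Phi(\mathbf x_n)$. Orthogonal projection onto $\mathcal H_{\mathcal S}$ preserves each value $f(\mathbf x_j)$ and does not increase the norm. Hence $f_{\kappa,\mathbb P}\in\mathcal H_{\mathcal S}$ whenever $\mathbb P$ is supported on $\mathcal S$. On this finite-dimensional space, $\max_j|f(\mathbf x_j)|$ is a norm.

## 3 Approximation of Cross-Validation

### 3.1 Bouligand Influence Function

**Definition 1.** *For distributions $\mathbb P$ and $\mathbb Q$, write $\mathbb P_\epsilon=(1-\epsilon)\mathbb P+\epsilon\mathbb Q$ and $f_\epsilon=f_{\kappa,\mathbb P_\epsilon}$. The BIF of order $s\ge1$ is*

$$B_s=\mathrm{BIF}_s(\mathbb Q;f_\kappa,\mathbb P)=\frac{d^sf_\epsilon}{d\epsilon^s}\Big|_{\epsilon=0}.$$

*The derivative is taken from the right if $\mathbb P_\epsilon$ is not a distribution for $\epsilon<0$.*

### 3.2 The Error Bound

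For the $i$th fold, take $\mathbb P=\mathbb P_{\mathcal S}$ and $\mathbb Q=\mathbb P_{\mathcal S_i}$, and put $a=1/(t-1)$. The weight of $z_j$ under $\mathbb P_\epsilon$ is

$$w_j(\epsilon)=\begin{cases}(1+(t-1)\epsilon)/n,& z_j\in\mathcal S_i,\\ (1-\epsilon)/n,&\text{otherwise.}\end{cases}$$

These weights are nonnegative for $\epsilon\in[-a,1]$, and $f_{-a}$ is the model trained without $\mathcal S_i$. Its Taylor approximation and the criterion of [1] are

$$p_{i,r}=f_0+\sum_{s=1}^r\frac{(-a)^s}{s!}B_s,\qquad \mathrm{BIF}_t^r=\frac1n\sum_{i=1}^t\sum_{z_j\in\mathcal S_i}V\big(y_j,p_{i,r}(\mathbf x_j)\big).$$

The boundedness hypothesis is that, for every fold, all BIFs exist and

$$|B_s(\mathbf x_j)|\le Q\qquad(s\ge1,\ 1\le j\le n). \tag{2}$$

In [1] this is required at every input, but we need it only on the sample. The identity taken for granted in [1] is that, for every fold,

$$f_{-a}=f_0+\sum_{s=1}^\infty\frac{(-a)^s}{s!}B_s. \tag{3}$$

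**Theorem 1.** *Assume (2), and let $V$ be $C$-Lipschitz. Suppose that either*

*(a) the identity (3) holds, the loss $\ell$ being arbitrary; or*

*(b) $\ell$ is convex and real analytic on $\mathbb R$.*

*Then, for all $r\ge0$,*

$$\left|t\text{-CV}-\mathrm{BIF}_t^r\right|\le\frac{CQ\,e^{1/(t-1)}}{(r+1)!\,(t-1)^{r+1}}. \tag{4}$$

*In particular, (1) holds for $t\ge3$.*

See Appendix A for the proof.

Case (a) contains the theorem of [1] under the premises used there, and also gives a finite bound for $t=2$. Case (b) covers the square, logistic and exponential losses.

### 3.3 The Role of the Hypotheses

Both examples use $V(y,u)=|y-u|$, so $C=1$.

**Example 1 (the identity cannot be dropped).** Take $n=t=3$, labels $1,1,-1$, $\lambda=1/4$ and $\kappa\equiv1$, so that $\mathcal H$ consists of constants $\theta$. Let $\ell(y,u)=\phi(yu)$, where $\phi$ is convex, $\phi(v)=1-v$ for $v\le3/4$, and $\phi(v)=0$ for $v\ge5/4$. This allows the hinge loss and its Huber smoothing in [1] with $h\le1/4$.

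If the negative point has weight $w$, the objective on $|\theta|<3/4$ is

$$1-(1-2w)\theta+\theta^2/4.$$

By convexity, the minimizer is $2-4w$ whenever this number lies in that interval. Thus, near $\epsilon=0$, we have $f_\epsilon=(2+4\epsilon)/3$ for the two positive folds and $f_\epsilon=(2-8\epsilon)/3$ for the negative fold. So (2) holds with $Q=8/3$.

Let $r\ge1$. For the positive folds, $p_{i,r}=0$, which is exact. For the negative fold, $p_{i,r}=2$, whereas the retrained model minimizes $\phi(\theta)+\theta^2/4$ and so lies in $[3/4,5/4]$. The discrepancy is therefore at least $(2-5/4)/3=1/4$. For $r\ge2$, the right side of (1) is at most $1/9$.

**Example 2 (finitely many orders do not suffice).** Take the square loss, $n=t\ge3$, all labels equal to $1$, and the identity as kernel matrix. Then

$$f_\epsilon(\mathbf x_j)=1-\frac{\lambda}{w_j(\epsilon)+\lambda}.$$

Every held-out prediction is $0$, so $t\text{-CV}=1$. As $\lambda\to0$, we have $f_0(\mathbf x_j)\to1$ and $B_s\to0$ for each fixed $s$. Hence $\mathrm{BIF}_t^r\to0$, and (1) fails if $Q$ bounds only a fixed finite number of orders. The hypothesis must be read uniformly in $s$, as it is in (2) and in the proof in [1].

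## 4 Calculation of BIFs for General Distribution

When $\ell'''=0$, the second derivative $\ell''$ depends only on $y$. For a distribution $\mu$, define $H_\mu u=\mathbb E_\mu[\ell''\,u(\mathbf x)\Phi(\mathbf x)]$, and set

$$L=2\lambda I+H_{\mathbb P},\qquad A=L^{-1}(H_{\mathbb P}-H_{\mathbb Q}),$$

$$b=-L^{-1}\big(2\lambda f_0+\mathbb E_{\mathbb Q}[\ell'(y,f_0(\mathbf x))\Phi(\mathbf x)]\big).$$

**Theorem 2.** *Let $\kappa$ be bounded and continuous. Let $\ell(y,\cdot)$ be a convex polynomial of degree at most two, with coefficients integrable under $\mathbb P$ and $\mathbb Q$. Whenever $\mathbb P_\epsilon$ is a distribution, $u=f_\epsilon-f_0$ is the unique solution of*

$$u=\epsilon b+\epsilon Au. \tag{5}$$

*Consequently $B_s=s!\,A^{s-1}b$ for all $s\ge1$.*

See Appendix B for the proof.

In particular $B_{k+1}=(k+1)AB_k$, which is the recursion of [1, Theorem 3].

## 5 Calculation of BIFs for Sample Distribution

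Call a loss *piecewise quadratic* if each $\ell(y,\cdot)$ consists of finitely many polynomial pieces of degree at most two. This includes the losses of KRR, LSSVM, L1-SVM, L2-SVM and $\epsilon$-SVR, and the Huber smoothings in [1]. For these losses, the factor $s!$ in Theorem 2 leaves no tail to estimate.

**Theorem 3.** *Let $\ell$ be convex and piecewise quadratic, and assume (2). Then $B_s=0$ for all $s\ge2$. If $\ell$ has a single piece, or if (3) holds, then*

$$t\text{-CV}=\mathrm{BIF}_t^r\qquad\text{for every } r\ge1 \text{ and every } V.$$

See Appendix C for the proof.

**Remark 1.** Hypothesis (2) is thus very restrictive for these algorithms. The argument of [1, Remark 3] bounds each order separately and does not establish (2).

**Remark 2.** For KRR and LSSVM, the approximation converges even when (2) fails. Iterating (5) gives

$$f_{-a}-p_{i,r}=(-aA)^r(f_{-a}-f_0).$$

The operator $A$ preserves $\mathcal H_{\mathcal S}$ and is self-adjoint for $\langle L\cdot,\cdot\rangle_\kappa$. Also, $L(I-\epsilon A)=2\lambda I+H_{\mathbb P_\epsilon}$ is positive definite at $\epsilon=1$ and at $\epsilon=-a$. The eigenvalues of $-aA$ therefore lie in $(-a,1)$, so the error decays geometrically in $r$.

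## 6 Conclusion

The bound of Liu et al. is Lagrange's remainder estimate for the sum of the BIF series. For convex analytic losses, that sum is the retrained model because it solves the same optimality equation. For piecewise quadratic losses it need not be. When it is, uniform boundedness of the BIFs makes the first order approximation exact.

## Appendix A: Proof of Theorem 1

*Proof.* Fix a fold. By (2), the series

$$F(\epsilon)=f_0+\sum_{s\ge1}\frac{\epsilon^s}{s!}B_s$$

converges in $\mathcal H_{\mathcal S}$ for all real $\epsilon$. Termwise differentiation gives $|F^{(r+1)}(\epsilon)(\mathbf x_j)|\le Qe^{|\epsilon|}$.

*Case (a).* Here $f_{-a}=F(-a)$, so Lagrange's formula yields

$$|f_{-a}(\mathbf x_j)-p_{i,r}(\mathbf x_j)|\le\frac{Qe^a\,a^{r+1}}{(r+1)!}.$$

Applying the Lipschitz bound and averaging over the held-out points gives (4). For $t\ge3$, (1) follows from $e^a\le1/(1-a)=(t-1)/(t-2)$.

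*Case (b).* We show that (3) holds. The gradient of the objective,

$$G(\epsilon,f)=2\lambda f+\sum_{j=1}^n w_j(\epsilon)\,\ell'(y_j,f(\mathbf x_j))\,\Phi(\mathbf x_j),$$

is analytic on $\mathbb R\times\mathcal H_{\mathcal S}$. For $\epsilon\in[-a,1]$, strict convexity makes $f_\epsilon$ the only zero of $G(\epsilon,\cdot)$. Since $F(\epsilon)$ and $f_\epsilon$ have the same derivatives at $0$, and $G$ is locally Lipschitz,

$$G(\epsilon,F(\epsilon))=G(\epsilon,F(\epsilon))-G(\epsilon,f_\epsilon)=o(\epsilon^m)\qquad(\epsilon\to0)$$

for every $m$. The left side is analytic on $\mathbb R$, so it vanishes identically. Taking $\epsilon=-a$ gives $F(-a)=f_{-a}$. □

## Appendix B: Proof of Theorem 2

*Proof.* The operators $H_{\mathbb P}$ and $H_{\mathbb Q}$ are bounded and positive semidefinite, so $L^{-1}$ and $A$ are bounded. At $f_0+u$, the gradient of the objective is $Lu$ under $\mathbb P$, and $L(u-Au-b)$ under $\mathbb Q$. Under $\mathbb P_\epsilon$ it is therefore $L(u-\epsilon Au-\epsilon b)$. Strong convexity gives (5) and uniqueness. For small $\epsilon$,

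$$f_\epsilon-f_0=\epsilon(I-\epsilon A)^{-1}b=\sum_{s\ge1}\epsilon^sA^{s-1}b,$$

and hence $B_s=s!\,A^{s-1}b$. □

## Appendix C: Proof of Theorem 3

*Proof.* Fix a fold.

*One piece.* The computation in Appendix B applies on the finite-dimensional space $\mathcal H_{\mathcal S}$, with no condition on $\kappa$. There $A$ is self-adjoint for the inner product $[u,v]=\langle Lu,v\rangle_\kappa$. If $Av=\mu v$ with $\mu\ne0$, then

$$[B_s,v]=s!\,\mu^{s-1}[b,v].$$

By (2) this is bounded in $s$, so $[b,v]=0$. Since $A$ has an orthogonal basis of eigenvectors, $Ab=0$. Thus $B_s=0$ for $s\ge2$. Moreover, $u=\epsilon b$ solves (5), so $f_{-a}=f_0-aB_1=p_{i,r}$ for every $r\ge1$.

*Several pieces.* For each $j$, the breakpoints of $\ell(y_j,\cdot)$ divide $\mathbb R$ into finitely many points and open intervals. Specifying which part contains $f(\mathbf x_j)$, for every $j$, divides $\mathcal H_{\mathcal S}$ into finitely many cells. Some cell contains $f_{\epsilon_k}$ for a sequence $\epsilon_k\downarrow0$ in $(0,1)$. This cell is open in the affine space $M$ defined by its equality constraints.

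Replace each $\ell(y_j,\cdot)$ by the convex polynomial that it equals on its specified part, using a constant if that part is a point. Let $g_\epsilon$ minimize the new objective over $M$. Each $f_{\epsilon_k}$ is a local minimizer of this strictly convex problem at $\epsilon=\epsilon_k$, so $f_{\epsilon_k}=g_{\epsilon_k}$.

The new objective is quadratic in $f$ and affine in $\epsilon$. Up to a term independent of $u$, its value at $g_0+u\in M$ therefore has the form

$$\tfrac12[u,u]-\epsilon[\tilde b,u]-\tfrac{\epsilon}{2}[\tilde Au,u].$$

Here $[\cdot,\cdot]$ is now the Hessian form at $\epsilon=0$, which is an inner product on $M-g_0$, and $\tilde A$ is self-adjoint for it. Stationarity gives $u=\epsilon\tilde b+\epsilon\tilde Au$. Hence, for small $\epsilon$,

$$g_\epsilon=g_0+\sum_{s\ge1}\epsilon^s\tilde A^{s-1}\tilde b.$$

Two functions that have Taylor expansions of every order at $0$, and agree along $\epsilon_k\downarrow0$, have the same coefficients. So $B_s=s!\,\tilde A^{s-1}\tilde b$. The eigenvector argument above gives $\tilde A\tilde b=0$, and thus $B_s=0$ for $s\ge2$. If (3) holds, then $f_{-a}=p_{i,r}$ for every $r\ge1$. □
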